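# Optimal Fully Dynamic Non-monotone Submodular Maximization Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a non-negative submodular function over a matroid of rank $k$ while elements are inserted and deleted. Gao, Zhang, and Zhang maintain ratio $0.3178-\varepsilon$ for monotone functions and $0.1921-\varepsilon$ for general ones, with $\tilde O_\varepsilon(k^3)$ queries per update. We raise the second ratio to $0.30649\ldots-\varepsilon$ and lower the cost of both to $\tilde O_\varepsilon(k^2)$. The new ratio is optimal: any larger constant requires $n^{\Omega(1)}$ amortized queries on $n$ elements, even for partition matroids of polylogarithmic rank. More generally, we determine the optimal ratio for every value of the monotonicity ratio of the objective.

## Introduction

Submodular functions describe objectives with diminishing returns, and matroids describe many natural limits on what may be selected. Some important objectives, such as cuts and summaries that penalize redundancy, are not monotone. In the offline setting, the optimal ratio for monotone functions is $1-1/e$ (Nemhauser and Wolsey 1978; Calinescu et al. 2011).

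In the *fully dynamic model* (Lattanzi et al. 2020; Monemizadeh 2020), the available elements change by insertions and deletions. An algorithm must hold a good solution at all times, using $\mathrm{poly}(k,\log n)$ queries per update. For monotone functions under a cardinality constraint, the optimal ratio is $1/2$ (Chen and Peng 2022). For matroids, the best published ratios are $0.3178-\varepsilon$ with monotonicity and $0.1921-\varepsilon$ without it (Gao, Zhang, and Zhang 2026). We show that about nine tenths of the gap between these two numbers can be closed, and that the rest cannot.

**Our Contributions.** A function is *$m$-monotone* if $f(T)\ge m f(S)$ whenever $S\subseteq T$ (see Mualem and Feldman 2022). Every non-negative function is $0$-monotone, and $1$-monotone means monotone. Let $\alpha\approx1.1462$ be the positive root of $e^\alpha=\alpha+2$. For $m\in[0,1]$, define $r>0$ and $\rho_m$ by

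$$2r+mr^2=\frac1{1+\alpha},\qquad \rho_m=\frac1{(1+\alpha)(1+r)^2}.$$

Then $\rho_0=0.30649\ldots$ and $\rho_1=0.31784\ldots$.

1. We maintain a $(\rho_m-\varepsilon)$-approximation with $\tilde O_\varepsilon(k^2)$ expected queries per update (Theorem 1). The bound is independent of $n$, and the algorithm need not know $m$.
2. We prove that ratio $\rho_m+\varepsilon$ requires $n^{\Omega_\varepsilon(1)}$ amortized queries, even when $k$ is polylogarithmic in $n$ (Theorem 10).

One term of our query bound is exponential in $1/\varepsilon^2$, whereas the bound of Gao, Zhang, and Zhang is polynomial in $1/\varepsilon$.

| functions | ratio | queries per update | reference |
|---|---|---|---|
| monotone | $0.25-\varepsilon$ | $\tilde O_\varepsilon(k)$ | Banihashem et al. (2024) |
| | $0.25-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | Banihashem et al. (2026) |
| | $0.3178-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | Gao, Zhang, and Zhang (2026) |
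| non-monotone | $0.0932-\varepsilon$ | $\tilde O_\varepsilon(k^2)$ | Liu and Yang (2024) |
| | $0.1921-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | Gao, Zhang, and Zhang (2026) |
| | $0.3064-\varepsilon$ | $\tilde O_\varepsilon(k^2)$ | **this paper** |
| $m$-monotone | $\rho_m-\varepsilon$ | $\tilde O_\varepsilon(k^2)$ | **this paper** |
| | $\rho_m+\varepsilon$ | $n^{\Omega_\varepsilon(1)}$ necessary | **this paper** |

Table 1: Fully dynamic results under a matroid constraint.

**Related Work.** Duetting et al. (2023) and Banihashem et al. (2024) gave the first fully dynamic algorithms for matroids. Gao, Zhang, and Zhang (2026) placed the streaming algorithm of Feldman et al. (2022) inside the leveled data structure of Banihashem et al. (2024). We use that data structure too, and our packing step adapts the one of Feldman et al.

The closest other work is by Hajiaghayi, Mittal, and Monemizadeh (2026). They show that $\rho_1$ and $\rho_0$ are the optimal ratios for *single-pass semi-streaming* algorithms with polynomially many queries. The constant $\rho_0$ is theirs, and they reach it by online optimization after the pass. We also finish by online optimization, through a self-contained argument that needs $\tilde O_\varepsilon(k^2)$ queries and covers every $m$.

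Our lower bound borrows their price walk, their rule for offers, and their hidden cut. Their memory bound does not apply to dynamic algorithms, which may store and revisit every element. Hard update sequences that traverse a tree are due to Chen and Peng (2022). Hajiaghayi et al. (2026) combine such a tree with a smoothed oracle to obtain a superpolylogarithmic lower bound for dynamic submodular matching. We must also defeat every polynomial in $k$. For this we make the marginal of a planted element concentrate around that of an ordinary one.

## Preliminaries

**Submodular Functions.** Throughout, $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular and $m$-monotone, and $f(u\mid S)=f(S+u)-f(S)$. We write $O$ for an optimal independent set of current elements, and $\mathrm{OPT}=f(O)$.

**Matroids.** The matroid has rank $k$, and loops are discarded on arrival. Let $\mathrm{rank}(S\mid I)=\mathrm{rank}(S\cup I)-\mathrm{rank}(I)$. For weights $w\ge0$ on a set $H$ and an independent $I\subseteq H$, the greedy algorithm finds

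$$\max\{w(B):B\subseteq H\setminus I,\ I\cup B\text{ independent}\}=\int_0^\infty\mathrm{rank}(\{u:w_u\ge\theta\}\mid I)\,d\theta.\tag{1}$$

**Multilinear Extension.** The random set $\mathcal R(x)$ contains each $u$ independently with probability $x_u$, and $F(x)=\mathbb E f(\mathcal R(x))$. Let $(x\oplus y)_u=x_u+y_u-x_uy_u$. We use three known facts.

- **(F1)** The partial derivatives of $F$ are non-increasing, and $F$ is concave along non-negative directions (Calinescu et al. 2011).
- **(F2)** If a random set $R$ contains each element with probability at most $p$, then $\mathbb Ef(R\cup S)\ge(1-p)f(S)$ for every $S$ (Buchbinder et al. 2014).
- **(F3)** Given $\bar x$ as a convex combination of $\ell$ independent sets, swap rounding uses $O(\ell k^2)$ independence queries and returns an independent $S$ with $\mathbb Ef(S)\ge F(\bar x)$ for every submodular $f$ (Chekuri, Vondrák, and Zenklusen 2010).

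Fact (F3) also rounds any $x\le\bar x$. Round $\bar x$, and then keep each $u$ independently with probability $x_u/\bar x_u$. The expected value after this thinning is a submodular function of the rounded set, so the result has expected value at least $F(x)$.

**Dynamic Model.** An oblivious adversary fixes $f$ and the updates. The algorithm may make value and independence queries on elements inserted so far, and its cost is the number of queries. It has ratio $c$ if, after each update, it holds an independent set $S$ of current elements with $\mathbb Ef(S)\ge c\cdot\mathrm{OPT}$.

**Constants.** We assume that $1/\varepsilon$ is a large integer. Constants hidden in $O(\varepsilon)$ are absolute. Put $\rho=e^{-\alpha}$ and $b=2r+r^2$. Since $0.2<r\le\frac1{2(1+\alpha)}$,

$$\rho=\frac1{2+\alpha}=\frac{1-\rho}{1+\alpha},\qquad b<0.53<\frac\alpha{1+\alpha}.\tag{2}$$

## Dynamic Algorithm for Submodular Maximization

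The algorithm maintains a short sequence of elements and extracts a solution from it after each update. We first suppose that a number $\tau$ with $\mathrm{OPT}\le\tau\le2\,\mathrm{OPT}$ is given. In particular, every current $u$ has $f(u\mid\emptyset)\le\tau$.

**Dynamic Data Structure.** Let $L=\varepsilon^{-2}$. A *history* $H$ is a sequence of distinct elements. Each $u\in H$ has a color in $[L]$, a gain $g_u$, and an interval $(p_u,q_u]$. Let $H[J]$ be the elements whose colors lie in $J$, and let $H_\theta=\{u\in H:q_u\ge\theta\}$. Let $\mathbf J$ contain each color independently with probability $\varepsilon$. The gain and the price of $v\notin H$ are

$$g_H(v)=\max_{i\in[L]}\mathbb E f(v\mid H[\mathbf J+i]),\qquad p_H(v)=\max\big(\{0\}\cup\{\theta>0:v\in\mathrm{span}(H_\theta)\}\big).$$

The gain can be computed exactly with $2^{O(L)}$ queries. Sharing one coin among many elements is in the spirit of the extended multilinear extension of Buchbinder and Feldman (2025). The prices resemble the local-ratio weights of Garg, Jordan, and Svensson (2021).

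> **Algorithm 1: PICK$(H,v)$**
> 1. If $g_H(v)\le\max\{p_H(v),\varepsilon\tau/k\}$, then $H$ *rejects* $v$.
> 2. Otherwise $H$ *accepts* $v$. If $v$ is appended to $H$, it receives the least color attaining $g_H(v)$, and $g_v=g_H(v)$, $p_v=p_H(v)$, $q_v=p_v+\alpha\varepsilon g_v$.

Each element draws a uniform priority in $[0,1]$ when inserted. Let $H^0$ be empty, and let $R_i$ be the set of current elements outside $H^{i-1}$ that $H^{i-1}$ accepts. If $R_i\ne\emptyset$, append its element $u_i$ of least priority to obtain $H^i$. Otherwise stop with $H=H^{i-1}$. We store $H$ and the sets $R_i$.

To *rebuild from level $i$*, truncate the history to $H^{i-1}$ and scan $R_i$ in order of priority. For each scanned $v$, find by binary search the first prefix of the history that rejects $v$. If there is none, append $v$. In either case this determines which sets $R_j$ contain $v$.

**Insertion.** Find by binary search the prefixes that accept the new element $u$, and add $u$ to the corresponding sets $R_i$. If $u$ has the least priority in one of them, rebuild from the first such level.

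**Deletion.** Remove $u$ from every $R_i$. If $u=u_i$, rebuild from level $i$.

**Extracting a Solution.** A *pair* consists of disjoint sets $I,B\subseteq H$ whose union is independent. We identify it with $(\mathbf 1_I,\mathbf 1_B)$. The set $I$ is a guess for $O\cap H$, and $B$ stands in for the rest of $O$. From a convex combination $d=(z,z')$ of pairs we build a fractional solution $s\oplus x$ and a feedback vector $y$. The part $s$ comes from Algorithm 2.

> **Algorithm 2: PACK$(d)$**
> 1. For $\varphi\in[L]$, let $\Theta_\varphi=\{e^{\alpha(j+\varphi/L)}:j\in\mathbb Z\}$. Let $w_\varphi(u)$ be the largest point of $\Theta_\varphi$ in $(p_u,q_u]$, or $0$ if there is none.
> 2. Consider the following experiment. With probability $\frac1{1+\alpha}$ let $I=\emptyset$; otherwise let $I$ be the first set of a pair drawn from $d$. Draw $\varphi$ uniformly. Let $Q$ attain the maximum in (1) for $I$ and $w_\varphi$.
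> 3. By enumerating all outcomes, compute $\bar x=\mathbb E\mathbf 1_{I\cup Q}$ and $s_u=\dfrac{\mathbb E[\mathbf 1\{u\in Q\}\,w_\varphi(u)]}{(1+2\varepsilon)g_u}$.

Call $u\in H$ *light* if $2bz_u\le r$, and *heavy* otherwise. Let $\prec$ be an order on $H$ that puts the light elements first. Let $h(X)=F(s\oplus\mathbf 1_X)$, and let $\hat h$ be its multilinear extension. Put

$$a_u=\partial_u\hat h(x_{\prec u}),\qquad a'_u=\partial_u\hat h(x_{\prec u}+\mathbf 1_{\succ u}),$$

where a subscript restricts a vector or set to the indicated elements. The vectors $x$ and $Y$ are given by

$$(x_u,Y_u)=\begin{cases}\Big(\dfrac{bz_u}{1+bz_u},\ \ b(1-x_u)a_u\Big)&u\text{ light},\\[2mm]\Big(\dfrac{r^2+2rz_u}{(1+r)^2},\ \ 2r\big((1-x_u)a_u+x_ua_u'\big)\Big)&u\text{ heavy}.\end{cases}\tag{3}$$

The feedback is $y=((1+\alpha)Y,\,q)$. To get an unbiased estimate $\hat y$, draw $S=\mathcal R(s)$ and $X=\mathcal R(x)$ independently, and replace $a_u$ and $a'_u$ by

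$$\frac{\mathbf 1\{u\in X\}}{x_u}f(u\mid S\cup X_{\prec u})\quad\text{and}\quad\frac{\mathbf 1\{u\notin X\}}{1-x_u}f(u\mid S\cup X_{\prec u}\cup H_{\succ u}).\tag{4}$$

Lemma 3 below covers $H$ by independent sets $C_1,\dots,C_\Lambda$, where $\Lambda=O(\varepsilon^{-1}\log(k/\varepsilon))$. Let $d^\circ$ be the average of the pairs $(C_i,\emptyset)$. For a large absolute constant $c_0$, put

$$G=\frac{c_0\Lambda^2\tau}{\varepsilon},\quad W=\frac{G^2}{\varepsilon\tau},\quad T=\Big\lceil\frac{kW}{\varepsilon\tau}\Big\rceil,\quad N=\Big\lceil\frac{W\ln(4k\Lambda)}{\varepsilon\tau}\Big\rceil.$$

We choose $d$ by following the perturbed leader (Kalai and Vempala 2005).

> **Algorithm 3: EXTRACT$(H,\tau,m)$**
> 1. For $t=1,\dots,T$:
>    - Draw $N$ independent uniform vectors $\xi\in[0,W]^{2|H|}$. For each, find a pair maximizing the inner product with $\xi+\hat y_1+\dots+\hat y_{t-1}$. Let $\hat d_t$ be the average of these pairs.
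>    - From $d_t=(1-\varepsilon)\hat d_t+\varepsilon d^\circ$, compute $s_t$, $\bar x_t$, $x_t$ and $\hat y_t$.
> 2. Draw $t\in[T]$ uniformly, and round $s_t\oplus x_t\le\bar x_t$ by (F3).

A maximizing pair is found by giving each element the larger of its two weights and running the greedy algorithm on the positive weights.

**Removing the Guess of OPT.** As usual, we keep one copy of the data structure for each power of two $\tau$. It holds the elements with $\varepsilon\tau/k<f(u\mid\emptyset)\le\tau$; smaller elements would be rejected by every history. An update therefore touches $O(\log(k/\varepsilon))$ copies.

Let $\mu$ be the largest value of a current set of size at most one, so that $\mu\le\mathrm{OPT}\le k\mu$. If $\mu=0$, output $\emptyset$. Otherwise run EXTRACT on each copy with $\tau\in[\mu,2k\mu]$, once for each guess of $m$ in $\{0,\varepsilon,2\varepsilon,\dots,1\}$, and output the best set found.

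**Theorem 1.** *For every non-negative $m$-monotone submodular function and every matroid of rank $k$, the algorithm maintains a $(\rho_m-O(\varepsilon))$-approximation. The expected number of queries in each update is at most*

$$2^{O(1/\varepsilon^2)}\,k\,\mathrm{polylog}(k)+k^2\,\mathrm{poly}(\log k,1/\varepsilon).$$

## Analysis

We prove Theorem 1 by treating the data structure, the approximation ratio, and the number of queries in turn.

**Correctness of Binary Search.** Appending an element to $H$ enlarges the sets $H[J]$ and $H_\theta$. It can therefore only decrease $g_H(v)$ and increase $p_H(v)$.

**Observation 2.** *If a history rejects $v$, so does every extension of it. Hence $R_1\supseteq R_2\supseteq\cdots$, the binary searches are valid, and each update produces the structure defined by the current priorities.*

**Maintaining Invariants.** Let $\Phi=\varepsilon\sum_{u\in H}g_u$. Adding the elements in history order shows that $\mathbb Ef(H[\mathbf J])=f(\emptyset)+\Phi$. For independent $I\subseteq H$, let

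$$P(I)=\int_0^\infty\mathrm{rank}(H_\theta\mid I)\,d\theta.$$

By (1), this is the largest value of $q(B)$ over pairs $(I,B)$.

**Lemma 3.** *For $\theta>0$, the set $A_\theta=\{u\in H:p_u<\theta\le q_u\}$ is a basis of $H_\theta$. Moreover $P(\emptyset)=\alpha\Phi$, and $H$ is covered by $\Lambda=O(\varepsilon^{-1}\log(k/\varepsilon))$ of the sets $A_\theta$.*

*Proof.* When an element $u$ with $q_u\ge\theta$ is appended, it joins $A_\theta$ exactly if the previous $H_\theta$ does not span it. The first claim follows by induction. It gives $P(\emptyset)=\int|A_\theta|\,d\theta=\sum_u(q_u-p_u)=\alpha\Phi$.

Let $\theta_0=\varepsilon\tau/k$. Since $\max\{p_u,\theta_0\}<g_u\le\tau$, we have $q_u\le2\tau$ and $q_u+\theta_0\ge(1+\varepsilon/2)(p_u+\theta_0)$. So $(p_u,q_u]$ contains one of the numbers $\theta_0((1+\varepsilon/2)^i-1)$ with $1\le i\le\Lambda$. □

**Lemma 4.** *An update performs $O(k\Lambda)$ binary searches in expectation in each copy it touches.*

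*Proof.* Let $u$ be the updated element, and consider the structure in which $u$ is present. The update rebuilds from level $i$ only if $u_i=u$ in that structure, and then it scans at most $|R_i|$ elements.

The sequence $u_1,\dots,u_{i-1}$ determines $R_i$. By Observation 2, permuting the priorities within $R_i$ leaves this sequence unchanged. So, given the sequence, $u_i$ is uniform in $R_i$, and $\mathbb E[\mathbf 1\{u_i=u\}\,|R_i|]\le1$. There are at most $k\Lambda$ levels by Lemma 3. □

**Approximation Guarantee.** Fix the copy with $\mathrm{OPT}\le\tau<2\,\mathrm{OPT}$ and its history $H$.

**Lemma 5.** *For $I^*=O\cap H$, we have $\mathbb Ef(H[\mathbf J]\cup I^*)+P(I^*)\ge(1-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Let $R^+=H[\mathbf J+i]$ for a uniform color $i$. Every $o\in O\setminus H$ is rejected by $H$, so $\mathbb Ef(o\mid R^+)\le p_H(o)+\varepsilon\tau/k$. By (F2) and submodularity,

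$$(1-2\varepsilon)\mathrm{OPT}\le\mathbb Ef(R^+\cup O)\le\mathbb Ef(R^+\cup I^*)+\sum_{o\in O\setminus H}p_H(o)+\varepsilon\tau.$$

The elements $o\in O\setminus H$ with $p_H(o)\ge\theta$ lie in $\mathrm{span}(H_\theta)$ and are independent together with $I^*$. There are at most $\mathrm{rank}(H_\theta\mid I^*)$ of them, so the sum is at most $P(I^*)$.

The function $J\mapsto f(H[J]\cup I^*)$ is non-negative and submodular. Let $\Psi(t)$ be its multilinear extension at $t\mathbf 1$. By (F1), $\Psi'(\varepsilon)\le\Psi(\varepsilon)/\varepsilon$. Hence

$$\mathbb Ef(R^+\cup I^*)=\Psi(\varepsilon)+\tfrac{1-\varepsilon}{L}\Psi'(\varepsilon)\le(1+\varepsilon)\,\mathbb Ef(H[\mathbf J]\cup I^*).\qquad\square$$

The next lemma is a version of Lemma 3.2 of Hajiaghayi, Monemizadeh, and Yang (2026).

**Lemma 6.** *For $s\in[0,\varepsilon]^H$ and $I\subseteq H$, we have $F(s\oplus\mathbf 1_I)\ge\mathbb Ef(H[\mathbf J]\cup I)-\Phi+\langle g,s\rangle$. In particular, $F(s)\ge\langle g,s\rangle$.*

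*Proof.* Let $R=H[\mathbf J]$. Form $R'$ by keeping each $u\in R$ with probability $s_u/\varepsilon$, using a private coin. Let $R_{<u}$ be the part of $R$ preceding $u$ in the history. By submodularity,

$$f(R\cup I)-f(R'\cup I)\le\sum_{u\in R\setminus(R'\cup I)}f(u\mid R_{<u}).$$

The right side has expectation $\sum_{u\notin I}(\varepsilon-s_u)g_u\le\Phi-\langle g,s\rangle$.

Now fix the private coins. One color at a time, replace the coin of that color by independent coins for its elements. By concavity in (F1), this does not decrease the expectation of $f(R'\cup I)$. At the end, $R'$ is distributed as $\mathcal R(s)$. □

**Lemma 7.** *The output of PACK satisfies $s\in[0,\varepsilon]^H$, $\ s+\frac{\alpha}{1+\alpha}z\le\bar x$, and $\langle g,s\rangle\ge(1-O(\varepsilon))\,\rho\,(\Phi+\langle q,z'\rangle)$.*

*Proof.* The union $\Theta$ of the sets $\Theta_\varphi$ is a geometric progression of ratio $e^{\alpha/L}$. The gap after a point $\theta$ is at least $\alpha\theta/L$. So the points of $\Theta$ in $(p_u,q_u]$ sum to at most $L(q_u-p_u)/\alpha+q_u$. Since $q_u\le(1+2\varepsilon)g_u$, this gives $\mathbb E w_\varphi(u)\le\varepsilon(1+2\varepsilon)g_u$, and thus $s_u\le\varepsilon$. Also $w_\varphi(u)\le q_u$ gives $s_u\le\Pr[u\in Q]$, which proves the second claim.

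For $\theta\in\Theta_\varphi$ we have $A_\theta\subseteq\{u:w_\varphi(u)\ge\theta\}\subseteq H_\theta$. By (1) and Lemma 3,

$$w_\varphi(Q)=(1-\rho)\sum_{\theta\in\Theta_\varphi}\theta\,\mathrm{rank}(H_\theta\mid I).$$

The rank is non-increasing in $\theta$, so the average over $\varphi$ is at least

$$\frac{(1-\rho)P(I)}{L(e^{\alpha/L}-1)}\ge(1-O(\varepsilon))\frac{1-\rho}{\alpha}P(I).$$

Finally, $\mathbb EP(I)\ge\frac{\alpha}{1+\alpha}(\Phi+\langle q,z'\rangle)$ by Lemma 3. Now apply (2). □

The following lemma handles non-monotonicity. Its heavy case adapts the weighted analysis of double greedy (Buchbinder et al. 2015; Mualem and Feldman 2022). Treating the light elements first and differently keeps $x$ below a small multiple of $z$.

**Lemma 8.** *The vectors in (3) satisfy $x\le bz$ and, for every $I\subseteq H$,*

$$(1+r)^2\hat h(x)+\langle Y,\mathbf 1_I-z\rangle\ge h(\emptyset)+\frac{h(I)}{1+\alpha}.$$

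*Proof.* For light $u$, clearly $x_u\le bz_u$. For heavy $u$, we have $r^2<2rbz_u$, and $(1+r)^2=1+b$, so $x_u<2rz_u\le bz_u$.

Let $o=\mathbf 1_I$. Set $w_u=bx_u/r^2$ for light $u\notin I$, and $w_u=1$ otherwise. For light $u$, the condition $2bz_u\le r$ gives $bx_u\le r^2$. Hence $0\le o\le w\le\mathbf 1$.

Start from $(v^0,v^1,v^2)=(0,o,w)$. In the order $\prec$, set coordinate $u$ of all three vectors to $x_u$. Track the quantity

$$\hat h(v^0)+2r\,\hat h(v^1)+r^2\,\hat h(v^2).$$

It ends at $(1+r)^2\hat h(x)$. As $h$ is $m$-monotone, it starts at no less than $h(\emptyset)+(2r+mr^2)h(I)$. So it suffices to show that step $u$ changes it by at least $Y_u(z_u-o_u)$.

We drop the subscript $u$. Throughout, $v^0\le v^1\le v^2$, so the partial derivatives at these points satisfy $e_0\ge e_1\ge e_2$, with $e_0=a$. The change is

$$\Delta=xe_0+2r(x-o)e_1+r^2(x-w)e_2.$$

*Light $u$.* If $o=0$, then $\Delta=xe_0+2rx(e_1-e_2)\ge xe_0$. If $o=1$, then $\Delta\ge xe_0-b(1-x)e_0$. Since $x=bz(1-x)$, both bounds equal $Y(z-o)$.

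*Heavy $u$.* All later elements are heavy, so $e_2=a'$. Put $e=(1-x)e_0+xe_2$ and $\sigma=e_0-e_2\ge0$. Then $e_0=e+x\sigma$ and $e_2=e-(1-x)\sigma$. For both values of $o$, we have $(x-o)e_1\ge(x-o)e-x(1-x)\sigma$. Therefore

$$\Delta\ge\big((1+r)^2x-r^2-2ro\big)e+\big(x-r(1-x)\big)^2\sigma\ge2r(z-o)e=Y(z-o).\qquad\square$$

Lemmas 7 and 8 and (2) give $s\oplus x\le s+bz\le\bar x$. This does not use the accuracy of the guesses, so every call to EXTRACT returns an independent set.

**Lemma 9.** *EXTRACT$(H,\tau,m)$ returns a set of expected value at least $(\rho_m-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Consider one iteration and any pair $(I,B)$. Multiply Lemma 8 by $1+\alpha$ and apply Lemma 6:

$$\frac{F(s\oplus x)}{\rho_m}+(1+\alpha)\langle Y,\mathbf 1_I-z\rangle\ge\frac{\langle g,s\rangle}{\rho}-\Phi+\mathbb Ef(H[\mathbf J]\cup I).$$

By (F3), $\langle g,s\rangle\le F(s)\le\mathrm{OPT}$. So Lemma 7 gives $\langle g,s\rangle/\rho\ge\Phi+\langle q,z'\rangle-O(\varepsilon)\mathrm{OPT}$, and

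$$\frac{F(s\oplus x)}{\rho_m}+\langle y,(\mathbf 1_I,\mathbf 1_B)-d\rangle\ge\mathbb Ef(H[\mathbf J]\cup I)+q(B)-O(\varepsilon)\mathrm{OPT}.\tag{5}$$

Let $d^*$ be a pair $(I^*,B^*)$ with $q(B^*)=P(I^*)$. Average (5) with weight $1-\varepsilon$ on $d^*$ and weight $\varepsilon/\Lambda$ on each $(C_i,\emptyset)$. By Lemma 5 and $f\ge0$,

$$\frac{F(s_t\oplus x_t)}{\rho_m}+(1-\varepsilon)\langle y_t,d^*-\hat d_t\rangle\ge(1-O(\varepsilon))\mathrm{OPT}.\tag{6}$$

It remains to bound the expected average of the inner products. We may replace $y_t$ by $\hat y_t$, which is unbiased given $\hat d_t$.

We first show $\|\hat y_t\|_1\le G$. By subadditivity, $f\le\Lambda\,\mathrm{OPT}$ on subsets of $H$. Consider a chain of subsets of $H$ that grows one element at a time. Its positive increments sum to at most $\Lambda\,\mathrm{OPT}$, by submodularity applied to the elements that produce them. Hence the absolute values of all its increments sum to at most $3\Lambda\,\mathrm{OPT}$. For each estimator in (4), the marginals with a nonzero coefficient are increments of one chain. The term $\varepsilon d^\circ$ ensures $x_u=\Omega(\varepsilon/\Lambda)$, and $1-x_u\ge0.47$. Finally, $\|q\|_1\le2\Phi/\varepsilon\le2\Lambda\tau/\varepsilon$. This proves the bound.

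Let $\bar d_t$ be the expectation of $\hat d_t$ given $\hat y_1,\dots,\hat y_{t-1}$. For every fixed sequence of feedback vectors, the be-the-leader inequality of Kalai and Vempala gives $\sum_t\langle\hat y_t,d^*-\bar d_{t+1}\rangle\le kW$. Shifting the cube $[0,W]^{2|H|}$ by $\hat y_t$ moves at most a $G/W$ fraction of its mass, so $\|\bar d_{t+1}-\bar d_t\|_\infty\le G/W$. By Hoeffding's lemma, $\mathbb E\|\bar d_t-\hat d_t\|_\infty\le\sqrt{\ln(4k\Lambda)/(2N)}$. Altogether,

$$\frac1T\sum_t\mathbb E\langle\hat y_t,d^*-\hat d_t\rangle\le\frac{kW}T+\frac{G^2}W+G\sqrt{\frac{\ln(4k\Lambda)}{2N}}\le3\varepsilon\tau.$$

Substitute this into (6) and apply (F3). □

Rounding $m$ down to a multiple of $\varepsilon$ preserves $m$-monotonicity and changes $\rho_m$ by $O(\varepsilon)$. This proves the ratio in Theorem 1.

**Query Complexity.** PICK uses $2^{O(L)}$ value queries. It finds $p_H(v)$ with $O(\log(k\Lambda))$ independence queries, by binary search over the bases $A_{q_u}$. With Lemma 4, this gives the first term in Theorem 1.

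An iteration of EXTRACT makes $O(k\Lambda)$ value queries and runs the greedy algorithm $O((N+\Lambda)L)$ times on at most $k\Lambda$ elements. There are $T=k\,\mathrm{poly}(\log k,1/\varepsilon)$ iterations. Rounding costs $O((N+\Lambda)Lk^2)$ queries, and each update makes $O(\varepsilon^{-1}\log(2k))$ calls to EXTRACT. This gives the second term and completes the proof of Theorem 1. □

## Hardness of Dynamic Submodular Maximization

**Theorem 10.** *For every $m\in[0,1]$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. There are a partition matroid on $n$ elements, of rank $(\log n)^{O_\varepsilon(1)}$, and a sequence of at most $2n$ updates, on which no algorithm with at most $n^c$ expected amortized queries has ratio $\rho_m+\varepsilon$ for all non-negative $m$-monotone submodular functions.*

We build a *null* instance in which all solutions are poor. We then plant a good solution, available at one random time, in a way that the algorithm is unlikely to notice. We prove the bound $\rho_m+O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Notation introduced in the previous two sections is not used here.

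**Walks and Offers.** The process in this paragraph and Lemma 11 are due to Hajiaghayi, Mittal, and Monemizadeh (2026). We include a proof of the form we need.

Fix a rational $\gamma>1$ and an integer $D\ge2$. A walk $X_1,X_2,\dots$ steps up by one with probability $1/(1+\gamma)$ and down by one otherwise. We call its indices *dates*. Let $M(t,t')=\max_{t\le i\le t'}X_i-X_t$ and $M_t=M(t,\infty)$. Then $\Pr[M_t\ge l]=\gamma^{-l}$. Put $\psi(l)=(1-\gamma^{l-D})_+$.

A *buyer* born at date $b$ makes its first *offer* at $b$. After an offer at $t$, let $t_1<t_2<\cdots$ be the later dates at which the walk equals $X_t-1$. Almost surely there is at least one, and there are finitely many. Define $\lambda_1,\lambda_2,\dots$ recursively by

$$\sum_{j\le i}\lambda_j\,\psi(M(t_j,t_i))=\psi(M(t,t_i)+1).\tag{7}$$

Given the walk, the next offer is at $t_i$ with probability $\lambda_i$. With the remaining probability there is no further offer. As $\lambda_i$ is known at date $t_i$, the buyer can implement this rule with a fresh coin at each date.

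An offer at $t$ is *low* if $M_t<D$. The buyer's *slope* is $g=\gamma^{-(\text{number of its low offers})}$.

**Lemma 11.** *The rule is well defined, and each offer is the last with some probability $q>0$, independently of the past. Let $\kappa=q\gamma^{-D}/(1-(1-q)/\gamma)$ and $\phi(g)=1-g+g\ln g$.*

1. *For every date $t$, summing over birth dates $b\le t$, we have $\sum_b\Pr[\text{offer at }t]\le1/q$ and*
$$\sum_b\mathbb E\big[g\,\mathbf 1\{\text{offer at }t\}\mid\text{steps from date }t\text{ on}\big]\le q^{-1}\min\{1,\kappa\gamma^{M_t}\}.$$
2. *If $\gamma\to1$ and $D\ln\gamma\to\alpha$, then $\kappa+\mathbb E\phi(g)\to\rho$.*

*Proof.* We show by induction that $\lambda_i\ge0$ and $\sum_{j\le i}\lambda_j\le1$. Clearly $\lambda_1\ge0$. If $M(t,t_i)=M(t,t_{i-1})$, the right side of (7) is unchanged and the old terms do not increase. Otherwise every old coefficient $\psi(M(t_j,t_i))$ equals the new right side. In both cases $\lambda_i\ge0$. Each coefficient is at least the right side, so the sum is at most $1$ when the right side is positive. When it is zero, $\lambda_i=0$.

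After the last $t_i$ the walk stays below $X_t-1$, so (7) gives

$$\sum_i\lambda_i\psi(M_{t_i})=\psi(M_t+1).\tag{8}$$

Taking expectations and using the strong Markov property, $(1-q)\,\mathbb E\psi(M_t)=\mathbb E\psi(M_t+1)$. Thus

$$q=\frac{D(1-1/\gamma)(\gamma-1)\gamma^{-D}}{1-\gamma^{-D}-D(1-1/\gamma)\gamma^{-D}}>0.$$

Given the walk and an offer at $t$, let $y_t$ be the expected factor contributed to $g$ by the offers at dates $\ge t$. Then

$$y_t=\gamma^{-\mathbf 1\{M_t<D\}}\Big(1-\sum_i\lambda_i(1-y_{t_i})\Big).$$

By (8), the values $1-\psi(M_t)$ solve the same recursion. Iterating it $l$ times bounds the difference of the two solutions by the conditional probability of $l$ further offers. This tends to zero almost surely, so $y_t=\min\{1,\gamma^{M_t-D}\}$.

For consecutive offers $t'<t$, (7) forces $M(t',t)<D$. Hence $M_{t'}\le\max\{D-1,M_t-1\}$. It follows that at most $(M_t-D)_+$ of the offers before $t$ are not low. So, given the walk and an offer at $t$ with $l$ predecessors, the expected slope is at most $\gamma^{-l}\gamma^{M_t-D}$. The event of such an offer is independent of the later steps. By shift invariance, its probabilities sum over $b$ to at most $(1-q)^l$. Summing over $l$, and also using $g\le1$, proves part 1.

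The low offers form an initial segment of all offers. So there are at least $l\ge1$ of them with probability $(1-q)^{l-1}(1-\gamma^{-D})$. In the limit, $q/\ln\gamma\to\alpha\rho/(1-\rho-\alpha\rho)=\alpha$. Thus $-\ln g$ converges in law to a variable that is $0$ with probability $\rho$ and exponential with rate $\alpha$ otherwise. Therefore $\mathbb E\phi(g)\to\frac{1-\rho}{(1+\alpha)^2}=\frac{\rho}{1+\alpha}$, while $\kappa\to\frac{\alpha\rho}{1+\alpha}$. □

**Parameters.** Fix $\gamma$ and $D$ with $\kappa+\mathbb E\phi(g)\le\rho+\varepsilon$. Fix an integer $Z$ with $V:=Z(1-1/\gamma)\ge1/\varepsilon$. Fix $\eta\le\min\{\varepsilon,\gamma^{-Z}\}$ with $1/\eta$ an integer.

A *seller* born at $b$ has weight $W_t=\gamma^{X_t-X_b}$ at date $t\ge b$ if $X_t-X_b<Z$ and $X_t>X_i$ for all $b\le i<t$. In all other cases $W_t=0$. For a horizon $T$ and $t\le T$, define:

- $Z_t=\sum_{b\le t}\mathbb EW_t=\sum_{l<Z}\gamma^l\Pr[M(1,t)\ge l]$, which increases to $Z$ as $t\to\infty$;
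- $q_t$, the probability that an offer at $t$ is the last one in $[T]$, which decreases to $q$ as $T-t\to\infty$;
- $E_t$, the event $M(t,T+1)=0$, and its probability $p_t\ge1-1/\gamma$.

A buyer's lifetime is almost surely finite, and its law does not depend on $T$. So we can fix $T$ with the following property. With probability at least $1-\varepsilon$, a buyer born uniformly in $[T]$ makes its last offer at a date $t\le T$ with $Z_t\ge(1-\varepsilon)Z$ and $q\ge(1-\varepsilon)q_t$.

Only finitely many rational probabilities occur up to date $T+1$. So for some integer $a$, the step from $t$ to $t+1$ and the coin at $t+1$ can be read from the two components of a uniform $\xi_t\in\mathbb Z_a^2$. Let $\Gamma=(\mathbb Z_a^2)^T$, and let $\Gamma_t$ be the subgroup supported on coordinates $\ge t$. Weights and offers at date $t$ depend only on $b$ and $\xi_{<t}$.

Split each date into $J$ *rounds*, where $(1-\eta^2(1-1/\gamma))^J\le\varepsilon$. Number the rounds $1,\dots,R$, where $R=TJ$. If $j$ is the $i$-th round of date $t$, put

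$$x_j=\eta^2p_t(1-\eta^2p_t)^{i-1}.$$

Below, $t$ always denotes the date of round $j$. All these parameters are constants. Asymptotic notation other than $O(\varepsilon)$ refers to a parameter $d\to\infty$ that runs through the multiples of $|\Gamma|/\eta^2$.

**Keys and Loads.** The sellers and the buyers are two copies of $[T]\times\Gamma\times[d]^R$, each of size $N$. A member $(b,\sigma,i_1,\dots,i_R)$ has birth date $b$, initial address $\sigma$, and *slice* $i_j$ in round $j$.

A *key* for round $j$ is a map $s_j:[d]\to\Gamma_t\cup\{\bot\}$. It equals $\bot$ outside $[\eta d]$ and takes each value in $\Gamma_t$ exactly $\eta^2d/|\Gamma_t|$ times. In sums, $\bot$ counts as zero. Given keys for all rounds, a member's address before round $j$ is $\sigma^j=\sigma+\sum_{l<j}s_l(i_l)$. Its walk and coins are read from its final address $\xi=\sigma^{R+1}$.

We use two properties of addresses. First, $\xi_{<t}=\sigma^j_{<t}$. Second, for fixed slices the maps $\sigma\mapsto\sigma^j$ are translations. So for a uniform member, $b$, $\sigma^j$ and the slices are independent and uniform.

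A seller $p$ and a buyer $z$ are *linked* in round $j$ if:

- $i_j(z)\le\eta d<i_j(p)$;
- their slices agree in all later rounds; and
- the step components of $\sigma^j(p)$ and $\sigma^j(z)$ agree on coordinates $\ge t$.

Let $\nu_j=Nd^{\,j-R}a^{t-T-1}$. A seller with $i_j>\eta d$ is linked to $\eta\nu_j$ buyers, and a buyer with $i_j\le\eta d$ is linked to $(1-\eta)\nu_j$ sellers. For a linked pair,

$$\xi(z)-s_j(i_j(z))\text{ and }\xi(p)\text{ have the same steps from date }t\text{ on}.\tag{9}$$

Round $j$ is *good* for $z$ if $s_j(i_j(z))\ne\bot$ and $\xi(z)-s_j(i_j(z))\in E_t$. The buyer is *served* in round $j$ if its last offer in $[T]$ is at $t$, and $j$ is its first good round of that date.

Let $\omega_j(z)$ be the probability of the following event when the final address of $z$ is replaced by a uniform element of $\sigma^j(z)+\Gamma_t$: the last offer in $[T]$ is at $t$, and no earlier round of date $t$ is good. Define two *loads*, which vanish on buyers not linked to $p$ in round $j$, and otherwise equal

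$$c_{j,p}(z)=A_{j,p}\,\mathbf 1\{z\text{ is served in round }j\},\qquad\bar c_{j,p}(z)=A_{j,p}\,\eta\,\omega_j(z),\qquad A_{j,p}=\frac{Tq\,W_t(p)}{Zq_tx_j\nu_j}.$$

Both are $O(1)$, and $\bar c_{j,p}$ depends only on $s_1,\dots,s_{j-1}$. Call $(j,p)$ *special* if $i_j(p)>\eta d$, $W_t(p)>0$ and $\xi(p)\in E_t$. Being special does not depend on $s_j$.

Ordinary elements will carry $\bar c$, which falls mostly on buyers that share the seller's future. Planted elements will carry $c$, which falls only on the few buyers that the key moves. Inner products below are sums over buyers.

**Lemma 12.** *Parts 1 and 2 hold for every choice of keys.*

1. *For each $p$, the $x_j$ with $(j,p)$ special sum to at most $1$. The function $\sum_{(j,p)\text{ special}}x_jc_{j,p}$ is at most $1$ everywhere and has average $1-O(\varepsilon)$.*
2. *If $\mu\ge0$ and $\sum_j\mu_{j,p}\le1$ for all $p$, then $1-\exp(-\sum_{j,p}\mu_{j,p}\bar c_{j,p})$ has average at most $\rho+3\varepsilon$.*
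3. *Fix all keys but $s_j$, a special $(j,p)$, a $[0,1]$-valued function $U$ on buyers, and a constant $\delta>0$. For a uniform key $s_j$, we have $\Pr[\langle U,c_{j,p}-\bar c_{j,p}\rangle>\delta]\le e^{-\Omega(d)}$.*

*Proof.* *Part 1.* A seller has at most one date with $W_t>0$ and $\xi\in E_t$, and the $x_j$ of one date sum to at most $1$.

A buyer $z$ is served in at most one round $j$. If it is, then by (9) all sellers linked to it in that round have $\xi\in E_t$. Their birth dates and pasts are uniform. So the total load on $z$ is

$$(1-\eta)\nu_j\cdot x_j\cdot\frac{qZ_t}{Zq_tx_j\nu_j}=(1-\eta)\frac q{q_t}\frac{Z_t}Z\le1.$$

For a uniform buyer, given $b$ and $\xi$, the rounds of date $t$ are good independently with probability $\eta^2p_t$. By the choice of $T$ and $J$, all but a $2\varepsilon$ fraction of the buyers have load $1-O(\varepsilon)$.

*Part 2.* Extend walks and coins beyond the horizon at random, and let $\bar g(z)=\mathbb E[g\mid b,\xi(z)]$. For every $\ell\ge0$ we have the tangent bound $1-e^{-\ell}\le\phi(g)+g\ell$. So the average in question is at most

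$$\mathbb E\phi(g)+\frac1N\sum_p\max_j\langle\bar g,\bar c_{j,p}\rangle.$$

Take a uniform buyer $z$ linked to $p$ in round $j$. Given $b$, $\sigma^j(z)$ and $i_j(z)$, the value $\bar g(z)$ is fixed, while the earlier slices are still uniform. Averaging $\omega_j(z)$ over those slices gives $\mathbf 1\{\text{offer at }t\}\,q_tx_j/(\eta^2p_t)$. Hence

$$\langle\bar g,\bar c_{j,p}\rangle=\frac{W_t(p)}{Zp_t}\cdot qT\,\mathbb E_z\big[\bar g(z)\mathbf 1\{\text{offer at }t\}\big].$$

With probability $1-\eta$ we have $s_j(i_j(z))=\bot$. Then $z$ has the steps of $p$ from date $t$ to date $T$, by (9), and its birth date, past and coins are uniform. We apply the second bound of Lemma 11(1) in this case, and the first bound otherwise. For a seller born at $b$, we have $W_t\le\gamma^Z$ and $W_t\gamma^{M_t}\le\gamma^{M_b}$. Therefore, for every $j$,

$$\langle\bar g,\bar c_{j,p}\rangle\le\frac1V\Big(\mathbb E\big[\min\{\gamma^Z,\kappa\gamma^{M_b}\}\mid\xi(p)\big]+\eta\gamma^Z\Big).$$

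Since $\mathbb E\min\{\gamma^Z,\kappa\gamma^{M_b}\}\le\kappa V+1$, the average of the right side over $p$ is at most $\kappa+2\varepsilon$.

*Part 3.* For a linked buyer, $s_j(i_j(z))\ne\bot$ with probability $\eta$. In that case $\xi(z)$ is uniform in $\sigma^j(z)+\Gamma_t$, and round $j$ is good by (9). So $\mathbb Ec_{j,p}=\bar c_{j,p}$.

Grouping the buyers by slice, $\langle U,c_{j,p}\rangle=\sum_{i\le\eta d}h_i(s_j(i))$ for fixed functions with $0\le h_i\le A_{j,p}\nu_j/d=O(1/d)$. The key is a uniform permutation of a fixed list. For a uniform permutation $\pi$ of $[l]$ and functions $h_i$ with values in $[0,\zeta]$, the sum $\sum_ih_i(\pi(i))$ exceeds its mean by $\delta$ with probability at most $\exp(-\Omega(\delta^2/(l\zeta^2)))$ (Maurey 1979). The claim follows. □

**The Update Sequence.** Let $B=N^5$, $k_0=NB$ and $K=2^{\lceil\sqrt d\rceil}$. Take a complete $K$-ary tree of depth $R$. Give each node at depth $j\ge1$ an independent uniform key for round $j$.

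For $1\le j\le R$, each node at depth $j-1$ owns one *class* of $K^{R-j+1}$ elements for each seller $p$. Each element $u$ of this class has load $\bar c_u=\bar c_{j,p}$, computed from the keys on the path to the node. All classes of $p$ together form one part of the matroid, of capacity $B$. There are also $2k_0$ unconstrained *extra* elements. Thus $n=RNK^R+2k_0$, and the rank is $3k_0=(\log n)^{O(1)}$.

First insert the extra elements. Then traverse the nodes of depth less than $R$ in depth-first order, inserting a node's elements on entry and deleting them on exit.

To plant a solution, choose a uniform root-to-leaf path $v_0,\dots,v_R$. For each $(j,p)$ that is special for the keys on this path, choose $\lfloor x_jB\rfloor$ uniformly random elements of the class of $p$ at $v_{j-1}$. Give them the second load $c_u=c_{j,p}$. Let $O$ be the set of these *planted* elements. By Lemma 12(1), it is independent. It is available at the time $t^*$ when the last element of $v_{R-1}$ is inserted.

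**Hiding the Planted Elements.** For a set $X$ of tree elements, let

$$U_X(z)=\prod_{u\in X}\Big(1-\frac{\bar c_u(z)}B\Big),\qquad w_0(X)=1-\frac1N\sum_zU_X(z).$$

Let $\delta=\varepsilon/6$. Define $\vartheta(y)$ to be $\delta/2$ for $y\le0$, $(\delta^2+y^2)/(2\delta)$ on $[0,\delta]$, and $y$ for $y\ge\delta$. Then $\vartheta\ge0$, $0\le\vartheta'\le1$, and $\vartheta'$ is $(1/\delta)$-Lipschitz. For $X=S\setminus O$ and $Y=S\cap O$, put

$$w_1(S)=w_0(X)+\frac1{k_0}\sum_{u\in Y}\big(\langle U_X,c_u\rangle-2\delta\big)+\frac1{k_0}\sum_{C}\vartheta\big(\langle U_X,\bar c_C-c_C\rangle+2\delta\big).$$

Here $C$ runs over the classes that meet $Y$, and $\bar c_C,c_C$ are their loads. The last sum makes the first planted element of a class imitate an ordinary one.

Let $\chi(y)=\varepsilon y-\varepsilon^2y^2/16$. Call $S$ *small* if $|S|\le4k_0/\varepsilon+2$. For $i\in\{0,1\}$, let

$$\tilde w_i(S)=\min\{2,\ w_i(S)+\chi(|S|/k_0)\}$$

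for small $S$, and $\tilde w_i(S)=2$ otherwise.

**Lemma 13.** *For large $d$, both $\tilde w_0$ and $\tilde w_1$ are non-negative, monotone and submodular. Moreover:*

1. *$\tilde w_1(O)\ge1-O(\varepsilon)$, while $\tilde w_0(S)\le\rho+O(\varepsilon)$ for every independent set $S$ of tree elements available at time $t^*$.*
2. *$\tilde w_1(S)=\tilde w_0(S)$ if $S$ is not small, if $S\cap O=\emptyset$, or if $S\cap O=\{u\}$ and $\langle U_{S-u},c_u-\bar c_u\rangle\le\delta$.*

*Proof.* The function $w_0$ is monotone and submodular. We bound how far $w_1$ is from having these properties.

For a planted $u$, write $y=\langle U_X,c_u\rangle$ and $\bar y=\langle U_X,\bar c_u\rangle$. Its marginal, multiplied by $k_0$, is $y-2\delta+\vartheta(\bar y-y+2\delta)$ if $Y$ misses its class, and $y-2\delta$ otherwise. Both expressions are non-decreasing in $y$ and $\bar y$, and the first is the larger. So this marginal is non-increasing in $S$, and it is at least $-2\delta/k_0$.

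It remains to consider differences with respect to unplanted elements, with $Y$ fixed. Apart from a constant and the $\vartheta$ terms, $w_1$ equals

$$1-\frac1N\sum_zU_X(z)\Big(1-\sum_{u\in Y}\frac{c_u(z)}B\Big).$$

The bracket is non-negative by Lemma 12(1), so this is monotone and submodular in $X$. The argument of each $\vartheta$ has first differences $O(N/B)$ and second differences $O(N/B^2)$. Hence each $\vartheta$ term has first differences $O(N/B)$ and second differences $O(N^2/B^2)$. There are $O(N)$ such terms, and they are divided by $k_0$. As $B=N^5$, they contribute $o(1/k_0)$ to first differences and $o(1/k_0^2)$ to second differences.

On small sets, $\chi(|S|/k_0)$ has first differences at least $(\varepsilon/2-o(1))/k_0$ and second differences $-\varepsilon^2/(8k_0^2)$. So $w_i+\chi$ is monotone and submodular on small sets, and truncation at $2$ preserves this. Since $w_i\ge-2\delta$ and $\chi(4/\varepsilon)=3$, we have $\tilde w_i(S)=2$ whenever $|S|\ge4k_0/\varepsilon$. The local inequalities therefore hold on all sets. Non-negativity follows from $\tilde w_i(\emptyset)=0$.

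Part 1 follows from Lemma 12(1) and (2), because $1-\bar c_u/B\ge\exp(-(1+o(1))\bar c_u/B)$ and $\chi\le\varepsilon$ on independent sets. In the last case of part 2, $\vartheta$ acts as the identity. So $w_1(S)=w_0(S-u)+\langle U_{S-u},\bar c_u\rangle/k_0=w_0(S)$. The other two cases are immediate. □

**The Hidden Cut.** We now extend the hidden cut of Hajiaghayi, Mittal, and Monemizadeh (2026) to general $m$, smoothing it as in Feige, Mirrokni, and Vondrák (2011). Split the extra elements uniformly into two halves. For a set $S$, let $y_1,y_2$ be the fractions of the halves that it contains. Put

$$\pi_0=\frac{(y_1+y_2)^2}4,\qquad\pi_1=\pi_0-\frac{(|y_1-y_2|-\varepsilon)_+^2}4,\qquad\beta=\frac{(1-m)r\rho}{1-(1-m)r}.$$

With $\tilde w_i$ evaluated on the tree elements of $S$, the null objective $f_0$ and the planted objective $f_1$ are

$$f_i=\tilde w_i\cdot\big(1-(1-m)\pi_i\big)+\beta\big(y_1+y_2-(2-m)\pi_i\big).$$

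Both $\pi_i$ take values in $[0,1]$. Their partial derivatives lie in $[0,1]$ and are non-decreasing in both variables. So the second summand is submodular. The first is a product of two non-negative submodular functions on disjoint ground sets, one non-decreasing and one non-increasing, so it is submodular too.

The function $f_i^\uparrow=\tilde w_i+\beta(y_1+y_2-\pi_i)$ is monotone, and $f_i=f_i^\uparrow-(1-m)\pi_i(\tilde w_i+\beta)$. Since $\pi_i\le1$ and $2\pi_i\le y_1+y_2$, we get $mf_i^\uparrow\le f_i\le f_i^\uparrow$. Thus both objectives are non-negative and $m$-monotone.

The set $O$ together with one half has $f_1$-value at least $1+\beta-O(\varepsilon)$. By Lemma 13, a feasible set at time $t^*$ with $y=(y_1+y_2)/2$ has $f_0$-value at most

$$(1-y)^2\rho+\big(2y(1-y)+my^2\big)(\rho+\beta)+O(\varepsilon).$$

This quadratic is concave, and the choice of $\beta$ makes $y=r/(1+r)$ stationary. By (2), its maximum is

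$$\frac{\rho+(\rho+\beta)/(1+\alpha)}{(1+r)^2}=\rho_m(1+\beta).\tag{10}$$

**Proof of Theorem 10.** Let $c=1/(3R)$, so that $n^c\le\sqrt K$ for large $d$. Run an algorithm with amortized cost $n^c$ on $f_0$, and count each output as one more query. The expected number of queries is at most $d^{O(1)}K^{R+1/2}$. The run is independent of the path, the random choice of elements within classes, and the two halves.

We bound the probability that some query $S$ made up to time $t^*$ has $f_1(S)\ne f_0(S)$. By Lemma 13, this needs one of four events. In the first three, the tree part of $S$ is small and so has $d^{O(1)}$ elements.

1. *$S$ contains a planted element of $v_{j-1}$ and is made after entering $v_j$.* Fix all keys and the algorithm's coins. For a given query, $v_j$ is the currently open node of depth $j$ with probability at most $K^{-j}$. An element of $v_{j-1}$ is planted with probability at most $B/K^{R-j+1}$. So this event has probability at most $d^{O(1)}K^{-R-1}$ per query.

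2. *$S$ contains two planted elements of $v_{j-1}$.* In the same way, the probability per query is at most $d^{O(1)}K^{-(j-1)}K^{-2(R-j+1)}\le d^{O(1)}K^{-R-1}$.

3. *$S$ is made before entering $v_j$, and its tree part $S'$ contains an element $u$ of a special class at $v_{j-1}$ with $\langle U_{S'-u},c_u-\bar c_u\rangle>\delta$.* (The leaf $v_R$ is never entered.) Fix the path, the coins, and all keys except that of $v_j$. The loads $\bar c$ of the elements inserted so far do not depend on this key, so neither do $S$ and $U_{S'-u}$. By Lemma 12(3), the probability per query is at most $d^{O(1)}e^{-\Omega(d)}$.

4. *$S$ has $|y_1-y_2|>\varepsilon$.* By Hoeffding's inequality, the probability per query is at most $e^{-\Omega(k_0)}$.

The list is exhaustive, because a query with planted elements of two different nodes falls under event 1. Since $K^R=e^{O(\sqrt d)}$, the total probability is $o(1)$.

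So with probability $1-o(1)$, the runs on $f_0$ and $f_1$ coincide up to time $t^*$, and the output has the same value under both. As $f_1$ is bounded, (10) shows that the expected $f_1$-value of the output at $t^*$ is at most $\rho_m(1+\beta)+O(\varepsilon)$. The optimum at that time is always at least $1+\beta-O(\varepsilon)$. Fixing the random choices of the construction gives one function and one time at which the ratio is at most $\rho_m+O(\varepsilon)$. □

## Conclusion

With $\mathrm{poly}(k,\log n)$ queries per update, the optimal ratio for $m$-monotone submodular maximization over a matroid is $\rho_m$. For general non-negative functions it is $0.30649\ldots$, and $\tilde O_\varepsilon(k^2)$ queries per update come within $\varepsilon$ of it. Our results leave open the least dependence on $k$ and $\varepsilon$ at this ratio. They also leave open the exact exponent of $n$ needed for each larger ratio.

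## References

Banihashem, K.; Biabani, L.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2024. Dynamic Algorithms for Matroid Submodular Maximization. In *SODA*.

Banihashem, K.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2026. From Linear to Polylogarithmic: Dynamic Submodular Maximization over Matroids. arXiv:2610.35131.

Buchbinder, N.; and Feldman, M. 2025. Extending the Extension: Deterministic Algorithm for Non-monotone Submodular Maximization. In *STOC*.

Buchbinder, N.; Feldman, M.; Naor, J.; and Schwartz, R. 2014. Submodular Maximization with Cardinality Constraints. In *SODA*.

Buchbinder, N.; Feldman, M.; Naor, J.; and Schwartz, R. 2015. A Tight Linear Time (1/2)-Approximation for Unconstrained Submodular Maximization. *SIAM J. Comput.*, 44(5).

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. Comput.*, 40(6).

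Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2010. Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures. In *FOCS*.

Chen, X.; and Peng, B. 2022. On the Complexity of Dynamic Submodular Maximization. In *STOC*.

Duetting, P.; Fusco, F.; Lattanzi, S.; Norouzi-Fard, A.; and Zadimoghaddam, M. 2023. Fully Dynamic Submodular Maximization over Matroids. In *ICML*.

Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing Non-monotone Submodular Functions. *SIAM J. Comput.*, 40(4).

Feldman, M.; Liu, P.; Norouzi-Fard, A.; Svensson, O.; and Zenklusen, R. 2022. Streaming Submodular Maximization Under Matroid Constraints. In *ICALP*.

Gao, Y.; Zhang, J.; and Zhang, Z. 2026. Improved Fully Dynamic Submodular Maximization Under Matroid Constraints.

Garg, P.; Jordan, L.; and Svensson, O. 2021. Semi-streaming Algorithms for Submodular Matroid Intersection. In *IPCO*.

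Hajiaghayi, M.; Mittal, D.; and Monemizadeh, M. 2026. Optimal Streaming Submodular Maximization over Matroids and Knapsacks. arXiv:2612.11684.

Hajiaghayi, M.; Mittal, D.; Monemizadeh, M.; and Yang, X. 2026. The Complexity of Submodular Matching in Streams and Dynamic Graphs. arXiv:2612.27898.

Hajiaghayi, M.; Monemizadeh, M.; and Yang, X. 2026. The Complexity of Submodular Matching in One-Pass Streams. arXiv:2611.35129.

Kalai, A.; and Vempala, S. 2005. Efficient Algorithms for Online Decision Problems. *J. Comput. Syst. Sci.*, 71(3).

Lattanzi, S.; Mitrovic, S.; Norouzi-Fard, A.; Tarnawski, J.; and Zadimoghaddam, M. 2020. Fully Dynamic Algorithm for Constrained Submodular Optimization. In *NeurIPS*.

Liu, Y.; and Yang, W. 2024. Dynamic Algorithms for Non-monotone Submodular Maximization. In *COCOA*.

Maurey, B. 1979. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 288.

Monemizadeh, M. 2020. Dynamic Submodular Maximization. In *NeurIPS*.

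Mualem, L.; and Feldman, M. 2022. Using Partial Monotonicity in Submodular Maximization. In *NeurIPS*.

Nemhauser, G. L.; and Wolsey, L. A. 1978. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Math. Oper. Res.*, 3(3).
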